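# Limits of Hypertree Packings for Minimum Multiway Cuts in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimum $k$-cut of a connected hypergraph with hyperedges of size at most $\gamma$ can be found by enumeration from a hypertree that shares few hyperedges with it. Fukunaga proved that a recursively maximum hypertree packing contains a hypertree sharing at most $\gamma k-3$, and gave an example requiring $\gamma+k-3$. We show that the exact worst-case value is $\gamma(k-1)-1$. In our example, every hypertree of every maximum packing attains it.

We then allow arbitrary hypertrees, and ask that each minimum $k$-cut share at most $h$ hyperedges, counted with multiplicity, with one of them. For fixed $\gamma$ and $k$, we determine a threshold $h=k+\gamma+\log_2(1+k/\gamma)-O(1)$ up to an additive error of six. Below it, some $n$-vertex hypergraphs need $\Omega(n)$ hypertrees or admit no such set. Above it, a set of $O(\log n)$ hypertrees always exists. For graphs the threshold is $k+\log_2k\pm O(1)$, although a graph has only $O(n^k)$ minimum $k$-cuts.

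## 1 Introduction

Let $H=(V,E)$ be a connected hypergraph on $n$ vertices with positive capacities and hyperedges of size at most $\gamma$. A *$k$-cut* is a set of hyperedges whose removal leaves at least $k$ connected components. The hypergraph multiway cut problem asks for a $k$-cut of minimum capacity.

One approach to this problem first constructs a set of hypertrees, one of which shares at most $h$ hyperedges with a minimum $k$-cut. It then tries the $O(n^h)$ choices of these hyperedges in each hypertree. The approach originates with Karger [14] and Thorup [17] for graphs. Fukunaga [11] extended it to hypergraphs, obtaining $h=\gamma k-3$ from recursively maximum hypertree packings. He also gave an example with $h=\gamma+k-3$, and left the gap between these values open.

In this paper we close this gap. The exact value for recursively maximum packings is $\gamma(k-1)-1$, and no other choice of a maximum packing improves it. In particular, the bound $2k-3$ for graphs is tight for every $k$.

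One may then hope to do better with hypertrees that do not come from a maximum packing. We construct hypergraphs in which no set of $o(n)$ hypertrees serves all minimum $k$-cuts, unless $h\ge k+\gamma+\log_2(1+k/\gamma)-O(1)$. We also prove that this bound is sharp up to the absolute constant. Thus the product $\gamma k$ is forced by the maximality of the packing. Without maximality, what remains is the sum in Fukunaga's example and an unavoidable logarithm. The logarithm is the number of distinct items that an optimal solution of a knapsack problem may need.

Earlier work is as follows. Thorup [17] proved the bound $2k-2$ for graphs. Chekuri, Quanrud and Xu [5] obtained $2k-3$ from the dual of a linear program, and showed that a constant fraction of its trees achieve $2k-2$. Baïou and Barahona [2] extended their approach to hypergraphs. Gupta, Lee and Li [13] reach $k-1$ shared edges, using a polynomial number of trees whose exponent grows with $k$. We know of no earlier bound $k+o(k)$ for $O(\log n)$ trees, and no earlier lower bound above $k$ for graphs.

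Other methods give better running times than plain enumeration. Hypergraph $k$-cut is solvable in polynomial time for fixed $k$ and arbitrary $\gamma$ [3, 4, 8]. Gupta, Harris, Lee and Li [12] proved by random contraction that a graph has $O(n^k)$ minimum $k$-cuts, and Cong and Xu [6] sharpened their bound for approximate cuts. Li and Vaughn [15] and Vaughn [18] combine tree packings with recursion on light cuts, reaching time $\tilde O(n^{k-1})$ in graphs for fixed $k\ge3$. Our second lower bound shows that enumeration over trees alone cannot reach even the exponent $k$ once $k\ge60$, however the trees are chosen.

Section 2 fixes notation, and Section 3 states our results. Section 4 treats maximum packings. Sections 5 and 6 prove the lower and upper bounds for arbitrary hypertrees. Section 7 discusses their scope.

## 2 Preliminaries

Throughout, $\gamma,k\ge2$ and $n\ge k$. Every hyperedge has between $2$ and $\gamma$ vertices, and the capacity $c$ is positive. Constants in asymptotic estimates in $n$ may depend on $\gamma$ and $k$. For $Z\subseteq E$, let $c(Z)=\sum_{e\in Z}c(e)$, and let $r(Z)$ be the number of components of $H-Z$ minus one. Thus $Z$ is a $k$-cut if and only if $r(Z)\ge k-1$. For $U\subset V$, the set of hyperedges meeting both $U$ and $V\setminus U$ is $\delta(U)$.

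A *hypertree* is a multiset of $n-1$ hyperedges such that each non-empty $X\subseteq V$ contains at most $|X|-1$ of them. We use the following characterization (see also [9]).

**Theorem 1 (Lovász [16]).** *A multiset of hyperedges is a hypertree if and only if one can choose two vertices from each member so that the chosen pairs form a spanning tree on $V$.*

A *link* is a pair of vertices together with a hyperedge containing them, called its *label*. By Theorem 1, we may regard a hypertree $T$ as a spanning tree made of links. We write $T\cap Z$ for the set of its links with labels in $Z$, and say that $T$ *shares* $|T\cap Z|$ hyperedges with $Z$. A cost on hyperedges gives a cost on links through their labels.

A *hypertree packing* assigns positive weights to some hypertrees so that the total weight using each $e$, counted with multiplicity, is at most $c(e)$. It is *maximum* if its total weight, called its *value*, is maximum.

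Repetition of hyperedges is needed for every connected hypergraph to have a hypertree. In [11] it is provided by replacing each $e$ by $|e|$ copies of capacity $c(e)/|e|$. The two settings are equivalent, since a hypertree uses $e$ fewer than $|e|$ times and its weight can be spread evenly over the choices of copies.

Given a probability distribution on hypertrees, let $x(e)$ be the expected number of links with label $e$, and let $u(e)=x(e)/c(e)$. We call the distribution *balanced* if every hypertree in its support has minimum $u$-cost. A distribution minimizing $\sum_e x(e)^2/c(e)$ is balanced, since otherwise moving a little weight to a cheaper hypertree would decrease this sum (cf. Fujishige [10]).

A *recursively maximum* packing [11] is a maximum packing that comes with a recursive partition of $V$ and has the following properties after normalization [11, Sections 4 and 5].

- For each set $U$ of the recursion, every hypertree of the packing restricts to a hypertree of $H[U]$.
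- The maximum packing value of $H[U]$ does not decrease along the recursion.
- $1/u(e)$ is this value for the last set $U$ containing $e$.

Hence, for every $t$, each hypertree of the packing spans every component of $(V,\{e:u(e)\le t\})$ by links of cost at most $t$. So a recursively maximum packing is balanced.

## 3 Outline of our results

Our first theorem determines the exact value for the packings used in [11].

**Theorem 2.** *Let $\gamma,k\ge2$.*

*(i) For every minimum $k$-cut $F$, every recursively maximum packing contains a hypertree sharing at most $\gamma(k-1)-1$ hyperedges with $F$.*

*(ii) There is a hypergraph with hyperedges of size at most $\gamma$ and a unique minimum $k$-cut $F$ such that every hypertree of every maximum packing shares exactly $\gamma(k-1)-1$ hyperedges with $F$. These hyperedges are distinct.*

Part (i) can be extracted from the calculations in [11, Lemmas 2 and 4]. We include a short proof because we need the bound again in Section 6. The new statement is (ii).

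For arbitrary hypertrees, define
$$h^-=k+\gamma-3+\left\lfloor\log_2\Big(1+\frac{k}{10\gamma}\Big)\right\rfloor,\qquad h^+=k+\gamma-1+\left\lfloor\log_2\Big(1+\frac k\gamma\Big)\right\rfloor .$$
Then $h^+-h^-\le6$. We say that a set of hypertrees *$h$-covers* $H$ if each minimum $k$-cut shares at most $h$ hyperedges with some member.

**Theorem 3.** *Fix $\gamma,k\ge2$. For infinitely many $n$, there is a $\gamma$-uniform hypergraph with a non-empty family $\mathcal F_0$ of minimum $k$-cuts such that, for every hypertree $T$ and integer $i\ge1$, only an $O(n^{-i})$ fraction of the cuts $F\in\mathcal F_0$ satisfy $|T\cap F|\le h^--i$.*

A set that $(h^--i)$-covers such a hypergraph therefore has $\Omega(n^i)$ members. Each hyperedge saved in the enumeration is paid for by a factor $n$ in the number of hypertrees.

**Corollary 1.** *For the hypergraphs of Theorem 3 and any $h$, every set $\mathcal T$ of hypertrees that $h$-covers the hypergraph satisfies $|\mathcal T|\,n^h=\Omega(n^{h^-})$.*

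The last theorem shows that Theorem 3 is nearly exact.

**Theorem 4.** *For all $\gamma,k\ge2$ there is $p_0>0$ with the following property. Every connected hypergraph with hyperedges of size at most $\gamma$ has a distribution on hypertrees under which $\Pr[\,|T\cap F|\le h^+]\ge p_0$ for every minimum $k$-cut $F$. In particular, some set of $O(\log n)$ hypertrees $h^+$-covers it.*

## 4 Proof of Theorem 2

Part (i) follows from the next lemma.

**Lemma 1.** *A balanced distribution satisfies $x(F)<\gamma(k-1)$ for every minimum $k$-cut $F$.*

*Proof.* Let $t$ be the largest value of $u$ such that $A=\{e:u(e)\ge t\}$ is a $k$-cut, and let $B=\{e:u(e)>t\}$. Put $a=r(A)\ge k-1$ and $b=r(B)\le k-2$. All hypertrees in the support have minimum $u$-cost, so $x(A)=a$ and $x(B)=b$.

For a component $U$ of $H-A$, let $d(U)=x(\delta(U)\setminus B)$. These numbers sum to at most $\gamma(a-b)$. In each of the $b+1$ components of $H-B$, set aside one $U$ with largest $d(U)$. The other $a-b$ sets have total $d$-value strictly below $\gamma(a-b)$. Choose the $k-1-b$ of them with smallest $d$-values, and let $F'$ be the union of $B$ and their sets $\delta(U)$. Then $F'$ is a $k$-cut, $B\subseteq F'\subseteq A$, and
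$$x(F')<b+\gamma(k-1-b)\le\gamma(k-1).$$
Moreover,
$$x(F)-t\,c(F)\le\sum_{e\in B}(u(e)-t)c(e)=x(F')-t\,c(F').$$
Since $c(F)\le c(F')$, we obtain $x(F)\le x(F')$. $\square$

For part (ii), put $h=\gamma(k-1)-1$. Let $G$ be the multigraph on $\{1,\dots,k\}$ with $\gamma-1$ edges between $1$ and each $i\ge2$, and one edge between $2$ and each $i\ge3$. It is connected and has $h$ edges.

Each vertex of $G$ has at most $\gamma$ edges to smaller vertices, and no pair has more than $\gamma-1$ edges. So any $q\ge2$ vertices span at most $\gamma(q-1)-1$ edges. Consequently, if deleting an edge set $Y$ from $G$ leaves exactly $p<k$ components, then
$$|Y|\ge h-(\gamma(k-p)-1)=\gamma(p-1).\tag{1}$$

We construct $H$ from $G$ and a sufficiently large integer $N$.

**Step 1:** Take disjoint sets $W_1,\dots,W_k$ of size $N$. Make every $\gamma$-subset of each $W_i$ a hyperedge, called *inner*.

**Step 2:** For each edge $ij$ of $G$, add two new vertices, a *port* of class $i$ and a port of class $j$, and join them by an edge. Let $F$ be the set of these $h$ edges. Join every port of class $i$ to every vertex of $W_i$ by an edge.

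**Step 3:** Form a forest from $F$ and $h+1$ further edges at each port, all having distinct ends in $\bigcup_iW_i$. Extend it to a hypertree $T_0$ by links with inner labels. This is possible because $G$ is connected.

**Step 4:** Apply independent uniformly random permutations of $W_1,\dots,W_k$ to $T_0$. Let $c(e)$ be the expected number of links with label $e$ in the resulting hypertree.

The edges of $F$ have capacity $1$, and the other edges at ports have capacity $(h+1)/N$. The inner hyperedges in $W_i$ have equal capacities, with total $\omega_i\ge N-h(h+1)$. Indeed, if $T_0$ is rooted at a port, every vertex of $W_i$ not adjacent to a port in $T_0$ reaches its parent by an inner link.

**Lemma 2.** *Every hypertree of a maximum packing of $H$ contains each edge of $F$ exactly once.*

*Proof.* Step 4 gives a packing of value $1$ and shows that $c(E)=n-1$. Every hypertree has $n-1$ links. So a maximum packing has value $1$ and uses every capacity in full. An edge of $F$ has capacity $1$ and occurs at most once in a hypertree, so it occurs in all of them. $\square$

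**Lemma 3.** *For large $N$, the set $F$ is the unique minimum $k$-cut of $H$.*

*Proof.* The set $F$ is a $k$-cut of capacity $h$. Let $Z$ be any $k$-cut with $c(Z)\le h$. Let $U_i$ be a largest component formed in $W_i$ by the inner hyperedges outside $Z$, and put $j_i=N-|U_i|$.

Two distinct random vertices of $W_i$ lie in different components with probability at least $j_i/N$. Hence $h\ge\omega_ij_i/N$, and so $j_i\le2h$. Every inner hyperedge of $W_i$ with exactly one vertex outside $U_i$ belongs to $Z$. As $N\to\infty$, these have total capacity
$$\omega_i\,j_i\binom{N-j_i}{\gamma-1}\Big/\binom N\gamma\ge\gamma j_i-o(1).$$

The edges from a port of class $i$ to $U_i$ have capacity $(h+1)(1-j_i/N)>h$, so the port remains attached to $U_i$. Let $p$ be the number of components of $G$ after deleting the edges corresponding to $Z\cap F$. Then $k\le p+\sum_ij_i$. If $p<k$, inequality (1) gives
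$$c(Z)\ge\gamma(p-1)+\gamma(k-p)-o(1)>h,$$
a contradiction. Thus $p=k$, so $Z\supseteq F$ and hence $Z=F$. $\square$

Lemmas 2 and 3 prove Theorem 2(ii).

For $\gamma=2$, the example also applies to the optimal dual solutions used in [5]. These maximize $(k-1)\alpha-z(E)$ over $z\ge0$ and packings of value $\alpha$ for the capacity $c+z$. Here $(n-1)\alpha\le n-1+z(E)$ and $n>k$, so every optimal solution has $z=0$ and is a maximum packing.

## 5 Proof of Theorem 3

Let $s=10\gamma$ and $\sigma=\lfloor\log_2(1+k/s)\rfloor$.

Suppose first that $\sigma=0$. Take the complete $\gamma$-uniform hypergraph on $k+\gamma-2$ vertices. Its only $k$-cut is its whole hyperedge set, which shares $k+\gamma-3=h^-$ hyperedges with every hypertree. Attaching at one vertex an arbitrarily large connected $\gamma$-uniform hypergraph with very large capacities proves the theorem in this case. From now on $\sigma\ge1$.

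A *bead* of size $S$ has $S$ vertices, two of which are *terminals*. Its hyperedges are all the $\gamma$-subsets that do not contain both terminals. They have equal capacities with total $S$.

Let $N\ge3$. For $g=0,\dots,\sigma-1$, *necklace* $g$ consists of $N$ beads of size $s2^g$ arranged in a cycle, with consecutive beads sharing a terminal. Choose one terminal in each necklace and identify these into a single root. Call the result $H_0$, and put
$$\lambda_0=s(2^\sigma-1),\qquad k_0=\lambda_0-2\sigma-\gamma+3 .$$

Let $Z$ be a set of hyperedges of $H_0$. For a bead $b$ of size $S$, let $j_b+1$ be the number of components of $b-Z$. Put $t_b=S-j_b$, and let $q_b$ be the capacity remaining in $b-Z$. A necklace is *broken* if it has a bead $b$ whose terminals are separated in $b-Z$. Opening each necklace at the root and closing it again shows that
$$r(Z)=\sum_bj_b-\#\{\text{broken necklaces}\}.\tag{2}$$

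In particular, removing one whole bead from each necklace costs $\lambda_0$ and gives $r(Z)=\lambda_0-2\sigma\ge k_0-1$. We show that these $k_0$-cuts are minimum. The first step estimates the cost of removing part of a bead.

**Lemma 4.** *For a bead $b$ of size $S$, the removed capacity satisfies $S-q_b\ge j_b\big(1+t_b/(S+1)\big)$. If $t_b\le S-1$, then $q_b\le t_b\big(t_b/(S-1)\big)^{\gamma-1}$.*

*Proof.* We may assume $t=t_b\le S-1$. Repeated use of $\binom a\gamma+\binom{a'}\gamma\le\binom{a+a'-1}\gamma$ shows that at most $\binom t\gamma$ hyperedges remain. The bead has
$$\binom S\gamma-\binom{S-2}{\gamma-2}=\frac{S+\gamma-1}{S-1}\binom{S-1}\gamma$$
hyperedges. Therefore
$$q_b\le S\,\frac{S-1}{S+1}\Big(\frac t{S-1}\Big)^\gamma=\frac{St}{S+1}\Big(\frac t{S-1}\Big)^{\gamma-1}\le\frac{t(t+1)}{S+1}.$$
The middle expression gives the second claim, and the last gives the first. $\square$

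**Lemma 5.** *Every $k_0$-cut of $H_0$ has capacity at least $\lambda_0$.*

*Proof.* Suppose that $Z$ is a $k_0$-cut with $c(Z)<\lambda_0$. Call a bead $b$ of size $S$ *shattered* if $t_b\le(S-1)/8$. We define a set $\mathcal B$ of shattered beads and a number $\alpha$.

- If the shattered beads have total size at most $\lambda_0$, let $\mathcal B$ consist of all of them, and put $\alpha=1/9$.
- Otherwise, let $\mathcal B$ have total size exactly $s2^\sigma$, and put $\alpha=0$. Such a set is obtained by taking shattered beads in non-increasing order of size.

Write the total size of $\mathcal B$ as $\lambda_0+sd$. Then $d\le0$ in the first case and $d=1$ in the second. By Lemma 4 and $S\ge20$, each bead $b\notin\mathcal B$ contributes at least $(1+\alpha)j_b$ to $c(Z)$.

For $b\in\mathcal B$, put $x_b=t_b-1$ if its terminals are separated in $b-Z$, and $x_b=t_b-2$ otherwise. If $q_b=0$, then $x_b=0$. If $q_b>0$, then $t_b\ge\gamma$. If moreover the terminals are connected, then $t_b\ge\gamma+1$, since no hyperedge contains both. So $q_b>0$ implies $x_b\ge\gamma-1$ and $t_b\le3x_b$. Lemma 4 now gives
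$$q_b\le3\cdot8^{1-\gamma}x_b\le x_b/\gamma\qquad\text{and}\qquad q_b\le10x_b^2/S.\tag{3}$$

Let $m_g$ be the number of beads of $\mathcal B$ in necklace $g$, and put
$$P=\sum_{g:\,m_g>0}(m_g+1),\quad X=\sum_{b\in\mathcal B}x_b,\quad Q=\sum_{b\in\mathcal B}q_b,\quad J=\sum_{b\notin\mathcal B}j_b .$$
Consider a necklace with $m_g>0$. The sum of $t_b-x_b$ over its beads in $\mathcal B$ is at least $m_g$. If the necklace is not broken, this sum is $2m_g\ge m_g+1$. Hence (2) gives $r(Z)\le\lambda_0+sd+J-P-X$. Since $r(Z)\ge k_0-1$,
$$P+X\le2\sigma+\gamma-2+sd+J.\tag{4}$$
On the other hand, $c(Z)<\lambda_0$ and (3) imply
$$sd+(1+\alpha)J<Q\le X/\gamma.\tag{5}$$
Combining the two, we have
$$P+X/2+\alpha J<2\sigma+\gamma-2.\tag{6}$$

Let $\mathrm{pop}(y)$ be the number of ones in the binary expansion of $y$. This function is subadditive, and $2\,\mathrm{pop}(m)\le m+1$. Thus
$$P\ge2\,\mathrm{pop}\Big(\sum_gm_g2^g\Big)=2\,\mathrm{pop}(2^\sigma-1+d).\tag{7}$$

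*Case $d<0$.* By (7), $P\ge2\sigma-2|d|$. Then (6) gives $J/9<2|d|+\gamma-2\le\gamma|d|$. Now (4) gives $s|d|\le\gamma|d|+J<10\gamma|d|$, a contradiction.

*Case $d=0$.* By (7) and (4), $X\le\gamma-2+J$. By (5), $Q>0$, so $X\ge\gamma-1$ and $J\ge1$. Hence $X<\gamma J$, contradicting (5).

*Case $d=1$.* Let $g$ be the least index with $m_g>0$. Omitting one bead of size $s2^g$ in the argument for (7) gives $P\ge2\,\mathrm{pop}(2^\sigma-2^g)=2(\sigma-g)$. By (6), $X<4g+2\gamma\le2\gamma(g+1)$. Since $(g+1)^2\le\frac94\,2^g$, inequality (3) yields
$$Q\le\frac{10X^2}{s2^g}\le9\gamma<s,$$
contradicting (5). $\square$

It remains to pass from $k_0$ to $k$. Since $k\ge\lambda_0$, we have $k-k_0\ge\gamma-1$. Obtain $H$ from $H_0$ by attaching a complete $\gamma$-uniform hypergraph on the root and $k-k_0$ new vertices. Give its hyperedge set $E_1$ a total capacity smaller than every capacity in $H_0$. Let $\mathcal F_0$ consist of the $N^\sigma$ sets formed by $E_1$ and one bead from each necklace. They are $k$-cuts of capacity $\lambda_0+c(E_1)$.

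These cuts are minimum. By Lemma 5, no cheaper $k$-cut contains $E_1$. If a $k$-cut omits a member of $E_1$, its part in $H_0$ leaves at least $k_0+\gamma-1$ components of $H_0$. That part remains a $k_0$-cut when one hyperedge is dropped from it, so its capacity exceeds $\lambda_0+c(E_1)$.

Finally, let $T$ be any hypertree. The root separates the necklaces and $E_1$ from one another, so $T$ restricts to a hypertree of each. It has $k-k_0$ links in $E_1$. In a necklace with beads of size $S$, it has $N(S-1)-1$ links, at most $S-1$ of them in each bead. So one exceptional bead has $S-2$ links, and all others have $S-1$.

A cut $F\in\mathcal F_0$ containing exactly $i$ exceptional beads therefore satisfies
$$|T\cap F|=\lambda_0-\sigma-i+k-k_0=h^--i .$$
The fraction of cuts in $\mathcal F_0$ containing at least $i$ exceptional beads is at most $\binom\sigma iN^{-i}$. Since $n=\Theta(N)$, this proves Theorem 3.

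## 6 Proof of Theorem 4

Let $\mathcal F$ be the family of minimum $k$-cuts, and $\lambda$ their capacity. By the minimax theorem, it suffices to find, for each distribution on $\mathcal F$, one hypertree that is good for a constant fraction of it.

The proof has three parts. We first pass to a distribution whose best hypertree cannot be improved much on any sub-distribution. We then show that a typical cut splits into pieces that can be duplicated, like the beads of Section 5. Finally, an exchange argument bounds the number of different pieces needed.

Put $K=10\gamma k$ and $\kappa=1/\binom{k+\gamma-1}\gamma$, and fix $\varepsilon>0$ with $2K\varepsilon4^K<\kappa$. We choose, in this order, a large $L\ge K$, a large integer $R$, a small $\zeta>0$, and a small $\eta>0$. We write $\Lambda=4^R$ and require $\zeta\le1/(L\Lambda)$. The remaining requirements appear in Lemma 9. All these constants depend only on $\gamma$ and $k$.

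For non-negative weights $\mu$ on $\mathcal F$, let $\mu_e$ be the total weight of the cuts containing $e$. For a link $f$ with label $e$, put $\mu_f=\mu_e$. Define
$$\mathrm{cost}_\mu(T)=\sum_{f\in T}\mu_f=\sum_{F\in\mathcal F}\mu(F)\,|T\cap F|,\qquad\Phi(\mu)=\min_T\mathrm{cost}_\mu(T).$$
By Lemma 1, $\Phi(\nu)\le\gamma k$ for every probability distribution $\nu$. Call $(\nu,T)$ *stable* if $\mathrm{cost}_\nu(T)=\Phi(\nu)$ and $\mathrm{cost}_\mu(T)\le\Phi(\mu)+\eta$ whenever $0\le\mu\le\nu$.

**Lemma 6.** *There is $q>0$, depending only on $\eta,\gamma,k$, such that for every distribution $\nu_0$ on $\mathcal F$ there is a stable pair $(\nu,T)$ with $q\nu\le\nu_0$.*

*Proof.* Start with $\nu=\nu_0$, and let $T$ attain $\Phi(\nu)$. If $\mu$ violates stability, then $\Phi(\mu)+\Phi(\nu-\mu)<\Phi(\nu)-\eta$. So one of $\mu$ and $\nu-\mu$, say $\mu'$ with total weight $\tau$, satisfies $\Phi(\mu')<\tau\Phi(\nu)-\eta/2$. It follows that $\tau>\eta/(2\gamma k)$ and $\Phi(\mu'/\tau)<\Phi(\nu)-\eta/2$. Replace $\nu$ by $\mu'/\tau$ and repeat. This can happen at most $2\gamma k/\eta$ times. $\square$

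From now on we fix a stable pair $(\nu,T)$. Let $\nu'$ be the restriction of $\nu$ to the cuts with $|T\cap F|\le K$. By Markov's inequality, it has total weight at least $9/10$.

We need a weighted form of the cluster partitions used for top trees [1]. Suppose that the links of $T$ are partitioned into subtrees, called *clusters*. A vertex of a cluster $C$ is a *boundary vertex* if it also lies in another cluster. The remaining vertices form the *interior* $C^\circ$.

**Lemma 7.** *Suppose that the links of $T$ have weights in $[0,m]$ with total $M$. Then $T$ has a partition into at most $1+16M/m$ clusters, each with weight at most $m$ and at most two boundary vertices. If $M\le m$, one cluster suffices.*

*Proof.* Single links form a partition satisfying the two conditions on clusters. Take such a partition with the fewest clusters, and assume that there are at least two. Form a tree with one edge for each cluster. This edge joins the two boundary vertices of the cluster, or joins its only boundary vertex to a new leaf.

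Call an edge *heavy* if its cluster has weight above $m/2$. There are $\ell\le2M/m$ heavy edges. Suppose that two adjacent edges meet at a vertex of degree two, or that one of them is a leaf edge. Their union has at most two boundary vertices, so one of them is heavy by minimality. Hence there are at most $2\ell$ vertices of degree two and at most $3\ell$ leaves. The tree thus has at most $8\ell$ vertices. $\square$

For $\rho\in\{0,\dots,R-1\}$, put $\theta_0=1$ and $\theta_j=2^{-\rho-jR}$ for $j\ge1$. The powers of two below $\nu_e$ sum to at most $2\nu_e$, and $\sum_ec(e)\nu_e=\lambda$. By averaging, we can fix $\rho$ so that
$$\sum_{j\ge1}\theta_j\,c(\{e:\nu_e>\theta_j\})\le2\lambda/R.\tag{8}$$
A hyperedge or link $e$ has *level* $j$ if $\theta_{j+1}<\nu_e\le\theta_j$. In that case $\nu_e\ge\theta_j/\Lambda$.

For each level $j$ occurring in $T$, apply Lemma 7 with $m=L\theta_j$, weight $\nu_f$ on the links of level $j$, and weight zero on the others. This gives the clusters of level $j$. At level $0$ we take the single cluster $T$.

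The *own links* of a cluster of level $j$ are its links of level $j$. There are at most $L\Lambda$ of them. Every $f\in T$ with $\nu_f>0$ is an own link of exactly one cluster, which we call the cluster of $f$.

Let $f$ have cluster $C$ and level $j$. A hyperedge *crosses* $f$ if it meets both components of $T-f$. Define
$$D(f)=\{e: e\text{ crosses }f\text{ and meets }C^\circ\},\qquad D^-(f)=\{e\in D(f):\nu_e\le\theta_j\}.$$
Since $T$ has minimum cost, every $e$ crossing $f$ has $\nu_e\ge\nu_f$. So all members of $D^-(f)$ have level $j$. For a set $\Gamma$ of links, put $D(\Gamma)=\bigcup_{f\in\Gamma}D(f)$.

Let $\pi(f,e)$ be the $\nu'$-weight of the cuts $F$ with $f\in T\cap F$ and $e\notin F$. A cluster of level $j$ is *defective* if $\pi(f,e)>\zeta\theta_j$ for some own link $f$ and some $e\in D^-(f)$. Write $\theta_C=\theta_j$ for a cluster $C$ of level $j$, and let $\Delta$ be the sum of $\theta_C$ over all defective clusters. Stability makes this sum small.

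**Lemma 8.** *With $\beta=\zeta^2/(8K)$, we have $\Delta\le3\eta\,(1+\log_2(1/\beta))/\beta$.*

*Proof.* Choose a pair $(f_C,e_C)$ witnessing the defect of each defective cluster $C$. Let $z(F)$ be the number of these clusters with $e_C\in F$. Then $\sum_F\nu'(F)z(F)\le\Delta$.

Select each defective cluster independently with probability $p=\zeta/(2K)$. Let $\mu$ be the restriction of $\nu'$ to the cuts containing no $e_C$ with $C$ selected. The links $f_C$ are distinct, and at most $K$ of them lie in $T\cap F$ when $\nu'(F)>0$. Therefore
$$\mathbb E\sum_{C\text{ selected}}\mu_{f_C}\ \ge\ p\sum_C\ \sum_{F:\,f_C\in T\cap F,\ e_C\notin F}\nu'(F)\big(1-pz(F)\big)\ \ge\ p(\zeta-pK)\Delta=2\beta\Delta .$$
Fix a selection for which the sum is at least $2\beta\Delta$. Note that $\mu_{e_C}=0$ for all selected $C$.

Let $A_t$ be the set of all links $f$ of $H$ with $\mu_f\le t$, and let $\mathrm{rk}$ be the rank in the graphic matroid of links. The greedy algorithm for minimum spanning trees gives
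$$\eta\ge\mathrm{cost}_\mu(T)-\Phi(\mu)=\int_0^\infty\big(\mathrm{rk}(A_t)-|A_t\cap T|\big)\,dt.\tag{9}$$
Let $n_j(t)$ be the number of selected clusters of level $j$ with $\mu_{f_C}>t$. We claim that the integrand is at least $n_j(t)/3$ for every $j$.

For each of these clusters, take a link $g_C\in A_t$ with label $e_C$ that joins a vertex $v_C\in C^\circ$ to a vertex on the other side of $f_C$. Contract all links of $T$ except these $n_j(t)$ links $f_C$, and root the resulting tree. Clusters of one level have no common link, so $v_C$ becomes an end of $f_C$. The tree path between the ends of $g_C$ thus starts with $f_C$.

Suppose that $v_C$ is the lower end of $f_C$ for $a$ clusters, and the upper end for $b$ clusters. In the first group, the links $g_C$ are not loops and cover at least $a$ vertices, so they have rank at least $a/2$. In the second group, $f_C$ is the highest link on the tree path of $g_C$. These paths have linearly independent incidence vectors over $\mathbb F_2$, so the links $g_C$ have rank $b$. All of $A_t\cap T$ was contracted, so the integrand is at least $\max(a/2,b)\ge n_j(t)/3$. This proves the claim.

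Since $\mu_{f_C}\le\theta_C$, we have
$$\sum_j\int_{\beta\theta_j}^{\theta_j}n_j(t)\,dt\ge\sum_{C\text{ selected}}(\mu_{f_C}-\beta\theta_C)\ge\beta\Delta .$$
Each $t$ lies in at most $1+\log_2(1/\beta)$ of the intervals $(\beta\theta_j,\theta_j]$. The lemma follows from (9) and the claim. $\square$

If a cluster has two boundary vertices, the path between them is its *spine*. Other clusters have no spine. A *spine link* is a link lying on the spine of its own cluster. In every cluster $C$ of level $j\ge1$, we mark some own links as follows.

**Step 1:** For each $a=1,\dots,K$, repeat the following $2K$ times. If at least $a$ own links are unmarked, choose a set $\Gamma$ of $a$ of them minimizing $c(D(\Gamma))$, mark its members, and call it a *spare set*.

**Step 2:** Mark an own link $f$ on the spine if, for one of the two ends of the spine, the own links from that end to $f$ inclusive have total $\nu'$-weight at most $K(K+1)\theta_j$.

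The marked links of $C$ have total $\nu'$-weight at most $(2K^3+2K(K+1))\theta_j\le3K^3\theta_j$.

Call $F\in\mathcal F$ *typical* if $\nu'(F)>0$ and every $f\in T\cap F$ satisfies the following conditions:

(a) $f$ is not marked;

(b) $c(D(f)\setminus D^-(f))\le\varepsilon\lambda$;

(c) the cluster of $f$ is not defective;

(d) $c(D^-(f)\setminus F)\le\varepsilon\lambda$.

**Lemma 9.** *The constants can be chosen so that the typical cuts have $\nu$-weight at least $1/2$.*

*Proof.* We bound the $\nu'$-weight of the cuts violating each condition. Let $M_j$ be the sum of $\nu_f$ over the links of $T$ of level $j$, so that $\sum_jM_j\le\gamma k$. By Lemma 7, the weight violating (a) is at most
$$\sum_{j\ge1}\Big(1+\frac{16M_j}{L\theta_j}\Big)3K^3\theta_j\le3K^3\Big(2^{1-R}+\frac{16\gamma k}L\Big).$$

A hyperedge meets the interiors of at most $\gamma$ clusters of each level. Hence (8) gives
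$$\sum_f\nu_f\,c(D(f)\setminus D^-(f))\le\sum_{j\ge1}\gamma L\theta_j\,c(\{e:\nu_e>\theta_j\})\le2\gamma L\lambda/R .$$
So the weight violating (b) is at most $2\gamma L/(\varepsilon R)$. The weight violating (c) is at most $L\Delta$.

Summing over the own links $f$ of non-defective clusters, we have
$$\sum_f\sum_{e\in D^-(f)}c(e)\pi(f,e)\le\sum_j\ \sum_{e\text{ of level }j}\gamma L\Lambda\,\zeta\theta_j\,c(e)\le\gamma L\Lambda^2\zeta\lambda .$$
So the weight satisfying (c) and violating (d) is at most $\gamma L\Lambda^2\zeta/\varepsilon$.

Choosing $L,R,\zeta,\eta$ in this order and using Lemma 8 makes each of the four bounds at most $1/10$. $\square$

Fix a typical cut $F$, and put $h=|T\cap F|\le K$. We will prove $h\le h^+$.

Call $f,f'\in T\cap F$ *adjacent* if $D^-(f)\cap D^-(f')\neq\emptyset$. Adjacent links have the same level. Let $\Gamma_1,\dots,\Gamma_s$ be the components under this adjacency that contain a spine link, and let $\Gamma_0$ be the union of the other components. Put $a_i=|\Gamma_i|$ and $w_i=c(D(\Gamma_i))/\lambda$. For $m\in\mathbb Z_{\ge0}^s$, define
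$$a(m)=a_0+\sum_{i=1}^sm_ia_i,\qquad w(m)=w_0+\sum_{i=1}^sm_iw_i,$$
and let $\sigma(m)$ be the number of non-zero entries of $m$.

The sets $D^-(f)$ belonging to different $\Gamma_i$ are disjoint. So (b) and (d) show that the all-one vector satisfies
$$a(\mathbf 1)=h,\qquad w(\mathbf 1)\le1+2K\varepsilon.\tag{10}$$
The next lemma is the counterpart of (2): it loses only one component for each kind of piece used.

**Lemma 10.** *If $a(m)\le2K$, there is $Z\subseteq E$ with $c(Z)\le w(m)\lambda$ and $r(Z)\ge a(m)-\sigma(m)$.*

*Proof.* We first show that each $\Gamma_i$ with $i\ge1$ consists of own links of one cluster. Let $f_0\in\Gamma_i$ be a spine link with cluster $C$ and level $j$. Then $j\ge1$. Suppose that $f_0,f_1,\dots,f_\ell$ is a shortest sequence of adjacent links ending outside $C$. Then $\ell\le K$. Choose $e_t\in D^-(f_{t-1})\cap D^-(f_t)$ for $t=1,\dots,\ell$.

Each $e_t$ has level $j$ and meets $C^\circ$. Since $C$ is not defective, the own links $f$ of $C$ crossed by $e_t$ satisfy
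$$\sum_f\nu'_f\le K\nu'_{e_t}+\sum_f\pi(f,e_t)\le(K+L\Lambda\zeta)\theta_j\le(K+1)\theta_j .$$
The links crossed by $e_t$ form a subtree of $T$ containing $f_{t-1}$ and $f_t$. The union of these subtrees is connected, contains $f_0$, and leaves $C$. So it contains the part of the spine from $f_0$ to one end. The own links of this part have $\nu'$-weight at most $K(K+1)\theta_j$, and thus $f_0$ was marked in Step 2. This contradicts (a).

By (a), the set $\Gamma_i$ was available throughout Step 1 in its cluster. That cluster therefore has $2K$ spare sets $\Gamma$ of size $a_i$, each with $c(D(\Gamma))\le w_i\lambda$. Since $\sum_im_i\le2K$, we can choose $m_i$ of them for each $i$ without using any set twice. Let $J$ be the union of $\Gamma_0$ and the chosen sets, and put $Z=D(J)$. Then $|J|=a(m)$ and $c(Z)\le w(m)\lambda$.

The number $r(Z)+1$ is the dimension of the space $\mathcal S$ of real functions on $V$ that are constant on each hyperedge outside $Z$. For $f\in J$ with cluster $C$, let $\chi_f$ be the indicator function of one side of $T-f$, chosen as follows.

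If $f$ is not a spine link, take a side containing no boundary vertex of $C$. This side lies in $C^\circ$. Every hyperedge on which $\chi_f$ is not constant thus belongs to $D(f)$, and so $\chi_f\in\mathcal S$.

If $f$ is a spine link, take the side containing a fixed end of the spine of $C$. For two spine links $f,f'\in J$ with cluster $C$, the function $\chi_f-\chi_{f'}$ is supported on the component of $T-\{f,f'\}$ between them. This component lies in $C^\circ$, so $\chi_f-\chi_{f'}\in\mathcal S$.

The functions $\chi_f$ and the constant function are linearly independent, because $f$ is the only link of $T$ across which $\chi_f$ changes. The set $\Gamma_0$ has no spine link, so the spine links of $J$ come from at most $\sigma(m)$ clusters. Hence $\dim\mathcal S\ge1+|J|-\sigma(m)$. $\square$

The last step adapts the exchange argument that Eisenbrand and Shmonin [7] used to bound supports of integer solutions.

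**Lemma 11.** $h\le h^+$.

*Proof.* Suppose that $r(Z)\ge k+\gamma-2$, and group the components of $H-Z$ into $k+\gamma-1$ classes. The union of some $\gamma$ classes contains hyperedges of $Z$ of capacity at least $\kappa\,c(Z)$. Merging these classes leaves $k$ classes, so $\lambda\le(1-\kappa)c(Z)$. Together with Lemma 10, this shows that every $m$ with $a(m)\le2K$ satisfies
$$a(m)-\sigma(m)\ge k-1\ \Longrightarrow\ w(m)\ge1,\tag{11}$$
$$a(m)-\sigma(m)\ge k+\gamma-2\ \Longrightarrow\ w(m)\ge1+\kappa.\tag{12}$$

Consider the vectors $m$ with
$$h\le a(m)\le2K\qquad\text{and}\qquad w(m)\le1+2K\varepsilon\,2^{a(m)-h}.$$
By (10), the all-one vector is among them. Choose one that maximizes $a(m)$, then minimizes $w(m)$, and then maximizes $\sum_im_i^2$. Write $a=a(m)$ and $\sigma=\sigma(m)$. By (12) and the choice of $\varepsilon$,
$$d:=\max\{0,\ a-\sigma-(k-1)\}\le\gamma-2 .$$

We claim that the sums $\sum_{i\in X}a_i$, over the subsets $X$ of the support of $m$, differ pairwise by more than $d$. Otherwise there are disjoint subsets $X,Y$ of the support, not both empty, with
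$$0\le\sum_{i\in X}a_i-\sum_{i\in Y}a_i\le d .$$
The vectors $m^\pm=m\pm(\mathbf 1_X-\mathbf 1_Y)$ are non-negative, and $w(m^+)+w(m^-)=2w(m)$.

If the two sums are equal, then $a(m^\pm)=a$. The choice of $m$ forces $w(m^\pm)=w(m)$. One of $m^\pm$ then has a larger sum of squares than $m$, a contradiction.

If the sums differ, then $d\ge1$ and $a(m^-)-\sigma(m^-)\ge a-d-\sigma=k-1$. By (11),
$$w(m^+)\le2w(m)-1\le1+2K\varepsilon\,2^{a+1-h}.$$
Also $a<a(m^+)\le k-1+2d+\sigma\le2K$. This contradicts the maximality of $a$, and the claim is proved.

The claim gives $(2^\sigma-1)(d+1)\le a$. Hence
$$a\le k-1+d+\log_2\Big(1+\frac a{d+1}\Big)\le k+\gamma-3+\log_2\Big(1+\frac a{\gamma-1}\Big).\tag{13}$$
The second inequality holds because increasing $d$ by one decreases the logarithm by at most one. Using $\log_2(1+y)\le1+y/2$ in (13), we get $a\le2(k+\gamma-2)$, and so $1+a/(\gamma-1)\le4(1+k/\gamma)$. Substituting this into (13) gives $h\le a\le h^+$. $\square$

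Lemmas 6, 9 and 11 show that, for every distribution $\nu_0$ on $\mathcal F$, some hypertree shares at most $h^+$ hyperedges with cuts of total $\nu_0$-weight at least $q/2$. The minimax theorem gives the distribution required in Theorem 4, with $p_0=q/2$.

A minimum $k$-cut $F$ consists exactly of the hyperedges meeting two or more components of $H-F$. Given $T$, it is therefore determined by $T\cap F$ and a grouping of the components of $T-(T\cap F)$. So one hypertree serves $O(n^{h^+})$ cuts, and $|\mathcal F|=O(n^{h^+})$. By the union bound, $O(\log n)$ independent samples $h^+$-cover $H$ with positive probability. This completes the proof of Theorem 4.

## 7 Discussion

Theorem 2(ii) concerns packings that are exactly maximum. It makes no claim about the individual hypertrees of an approximate or greedy packing. Theorem 3 applies to those as well, since it holds for all hypertrees.

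Theorem 3 concerns sets of hypertrees that serve every minimum $k$-cut, as those of [5, 11, 17] do. It is not a lower bound on the running time of arbitrary algorithms. It does extend to finding a single minimum $k$-cut when the hypertrees are chosen from approximate capacities. Indeed, multiplying the capacities in any one $F\in\mathcal F_0$ by a factor slightly below $1$ makes $F$ the unique minimum $k$-cut.

Theorem 4 is an existence result. Its proof uses the family of all minimum $k$-cuts and gives a very small $p_0$, so we do not obtain a faster algorithm from it. It remains open whether such a distribution can be sampled in time $f(\gamma,k)\,(n+|E|)^{O(1)}$, and where between $h^-$ and $h^+$ the exact threshold lies.

## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1:243–264, 2005.

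[2] M. Baïou and F. Barahona. Packing hypertrees and the $k$-cut problem in hypergraphs. In *Learning and Intelligent Optimization (LION)*, 2022.

[3] K. Chandrasekaran and C. Chekuri. Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time. In *Proceedings of FOCS*, 2020.

[4] K. Chandrasekaran, C. Xu, and X. Yu. Hypergraph $k$-cut in randomized polynomial time. In *Proceedings of SODA*, 2018.

[5] C. Chekuri, K. Quanrud, and C. Xu. LP relaxation and tree packing for minimum $k$-cuts. In *Proceedings of SOSA*, 2019. arXiv:1808.05765.

[6] Y. Cong and C. Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026.

[7] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[8] K. Fox, D. Panigrahi, and F. Zhang. Minimum cut and minimum $k$-cut in hypergraphs via branching contractions. In *Proceedings of SODA*, pages 881–896, 2019.

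[9] A. Frank, T. Király, and M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Applied Mathematics*, 131:373–383, 2003.

[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[11] T. Fukunaga. Computing minimum multiway cuts in hypergraphs from hypertree packings. Technical Report 2009-016, Department of Applied Mathematics and Physics, Kyoto University, 2009.

[12] A. Gupta, D. G. Harris, E. Lee, and J. Li. Optimal bounds for the $k$-cut problem. *Journal of the ACM*, 69, 2022.

[13] A. Gupta, E. Lee, and J. Li. Faster exact and approximate algorithms for $k$-cut. In *Proceedings of FOCS*, 2018.

[14] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47:46–76, 2000.

[15] J. Li and T. Vaughn. Faster minimum $k$-cut I: Simple and sparse weighted graphs. arXiv:2609.27781, 2026.

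[16] L. Lovász. A generalization of Kőnig's theorem. *Acta Mathematica Academiae Scientiarum Hungaricae*, 21:443–446, 1970.

[17] M. Thorup. Minimum $k$-way cuts via deterministic greedy tree packing. In *Proceedings of STOC*, pages 159–166, 2008.

[18] T. Vaughn. Faster minimum $k$-cut II: Improved randomized and deterministic algorithms for weighted graphs. arXiv:2609.27797, 2026.
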